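\documentclass[11pt,fleqn]{article}
\usepackage{geometry}
\usepackage{amsthm,amsmath,amssymb}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{assumption}{Assumption}[section]

\def\be{\boldsymbol{e}}
\def\bl{\boldsymbol{l}}
\def\bs{\boldsymbol{s}}
\def\bx{\boldsymbol{x}}
\def\bmu{\boldsymbol{\mu}}
\def\bxi{\boldsymbol{\xi}}
\def\btheta{\boldsymbol{\theta}}
\def\bzero{\mathbf{0}}
\def\ii{\mathrm{i}}
\def\tnu{\tilde\nu}
\DeclareMathOperator{\spr}{spr}
\DeclareMathOperator{\cp}{cp}
\DeclareMathOperator{\sgn}{sgn}

\title{Log-periodic tail asymptotics of three-dimensional quasi-birth-and-death processes under a spiral condition}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider a positive recurrent three-dimensional quasi-birth-and-death process with irreducible induced matrices. We assume a spiral condition, which says that after an exponential change of measure the process circulates along the three boundary faces. We obtain the exact asymptotics of the stationary distribution in the coordinate directions. They are governed by three nonnegative matrices of two-dimensional QBD type. If none of these is critical, the asymptotic decay function is $\Psi(\log n)\,n^\kappa e^{-sn}$, where $\Psi$ is positive, analytic and periodic. Otherwise the correction to $e^{-sn}$ is $\exp\{(c+o(1))\log^2n\}$ with $c>0$, and we determine it exactly as well. The spiral condition holds for processes with spiralling mean drifts that are close to the stability boundary. Among ordinary skip-free reflecting random walks, we find a connected open set on which $\kappa$ takes every real value and $\Psi$ is nonconstant almost everywhere. Hence the form $Cn^\kappa e^{-sn}$ known in two dimensions fails in three dimensions on an open set of models.

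\smallskip
\textit{Keywords}: quasi-birth-and-death process, reflecting random walk, stationary distribution, asymptotic decay function, log-periodic oscillation
\end{abstract}

\section{Introduction} \label{sec:intro}

A three-dimensional quasi-birth-and-death process (3d-QBD process for short) is a skip-free random walk on $\mathbb{Z}_+^3$, modulated by a finite set of phases, whose jump law depends on the position only through the set of vanishing coordinates. We ask how its stationary distribution decays along the coordinate axes. In two dimensions, under the usual irreducibility and regularity conditions, the answer is $Cn^\kappa e^{-sn}$ with $2\kappa$ an integer; see Kobayashi and Miyazawa \cite{KM} for reflecting random walks and Ozawa and Kobayashi \cite{OK} for 2d-QBD processes. For the problem in higher dimensions, see Miyazawa \cite{Miyazawa}. Ozawa \cite{Ozawa25} extended the two-dimensional theory to nonnegative matrices of 2d-QBD type, with three-dimensional walks as the intended application. Such a matrix appears when a generating function is taken in one of the three coordinates. In this paper we use three of them, one for each axis, and show that the answer in three dimensions can be of a different kind.

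We first describe the model. Let $S_0=\{1,\dots,s_0\}$ be the set of phases and put $\alpha(\bx)=\{k; x_k>0\}$. For $\alpha\subset\{1,2,3\}$ and $\bl\in\mathbb{Z}^3$, let $A^\alpha_{\bl}$ be a nonnegative $s_0\times s_0$ matrix, which is zero unless $\bl\in\{-1,0,1\}^3$ and $l_k\ge0$ for $k\notin\alpha$. We suppose that $\sum_{\bl}A^\alpha_{\bl}$ is stochastic. Define a stochastic matrix $P^\alpha$ on $\mathbb{Z}^\alpha\times\mathbb{Z}_+^{\alpha^c}\times S_0$ by the blocks
\[
P^\alpha_{\bx,\bx'}=A^{\alpha\cup\alpha(\bx)}_{\bx'-\bx}.
\]
Then $P=P^\emptyset$ is the transition probability matrix of the 3d-QBD process. The other $P^\alpha$ are the induced matrices, obtained by removing the boundaries $x_k=0$, $k\in\alpha$.

\begin{assumption} \label{as:irr}
Every $P^\alpha$ is irreducible, and $P$ is positive recurrent.
\end{assumption}

We denote the stationary distribution of $P$ by $\nu=(\nu_{(\bx,j)})$. For $\btheta\in\mathbb{C}^\alpha$, define a matrix $A^\alpha_*(\btheta)$ on the background space $\mathbb{Z}_+^{\alpha^c}\times S_0$ by
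\[
P^\alpha\bigl[e^{\langle\btheta,\bx_\alpha\rangle}f\bigr]=e^{\langle\btheta,\bx_\alpha\rangle}A^\alpha_*(\btheta)f,
\]
where $f$ is a function of the background state. Coordinates of $\btheta$ outside $\alpha$, if given, are ignored. For real $\btheta$, put $\chi^\alpha(\btheta)=\cp(A_*^\alpha(\btheta))^{-1}$, where the convergence parameter $\cp(B)$ is the supremum of those $t\ge0$ for which $\sum_nt^nB^n$ is entry-wise finite. The function $\chi^\alpha$ is finite, it is log-convex by H\"older's inequality, and $\chi^\alpha(\bzero)\le1$. Indices are read modulo $3$, and we abbreviate
\[
\chi=\chi^{\{1,2,3\}},\qquad \chi_i(\theta_i,\theta_{i+1})=\chi^{\{i,i+1\}}(\btheta),\qquad \rho_i(\theta_i)=\chi^{\{i\}}(\btheta).
\]
They belong to the interior, to face $i$ (spanned by axes $i$ and $i+1$) and to axis $i$, respectively. The matrix $A_*^{\{i\}}(\theta_i)$ is a nonnegative matrix of 2d-QBD type in the sense of \cite{Ozawa25}.

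\begin{assumption}[Spiral condition] \label{as:spiral}
There is $\bs\in(0,\infty)^3$ such that, for $i=1,2,3$,
\begin{itemize}
\item[(S1)] $\chi(\bs-d_i\be_i)<1$ for some $d_i>0$,
\item[(S2)] $\chi_i(s_i,s_{i+1})=1$ and $\partial_1\chi_i(s_i,s_{i+1})<0$,
\item[(S3)] $\rho_i(s_i)\le1$.
\end{itemize}
\end{assumption}

Here $\be_i$ is the $i$th unit vector. Condition (S1) holds in particular if $\chi(\bs)<1$. In Section \ref{sec:prelim} we show that $\chi_i$ is analytic near $(s_i,s_{i+1})$ and that
\begin{equation} \label{eq:lambda}
\lambda_i=-\frac{\partial_2\chi_i(s_i,s_{i+1})}{\partial_1\chi_i(s_i,s_{i+1})}>0,\qquad \lambda=\lambda_1\lambda_2\lambda_3>1.
\end{equation}
We call axis $i$ \textit{critical} if $\rho_i(s_i)=1$. We put $m_i=1$ in that case and $m_i=0$ otherwise, and $m=m_1+m_2+m_3$.

\begin{remark}
After the change of measure with parameter $\bs$, the process drifts along face $i$ from $n\be_i$ to about $\lambda_in\be_{i+1}$. It thus moves outward on a spiral that expands by the factor $\lambda$ in each turn. The opposite orientation is covered by relabelling the coordinates.
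\end{remark}

Under Assumptions \ref{as:irr} and \ref{as:spiral}, we prove the following for every state $(\bx,j)$ with $x_i=0$. If $m=0$, then
\begin{equation} \label{eq:main0}
\nu_{(\bx+n\be_i,j)}=\gamma_i(\bx,j)\bigl(\Psi_i(\log n)+O(1/n)\bigr)\,n^\kappa e^{-s_in},\qquad \kappa=\frac{\log(\tau_1\tau_2\tau_3)}{\log\lambda}-1,
\end{equation}
where $\tau_i>0$ is a transmission factor of the matrix $A_*^{\{i\}}(s_i)$, given in \eqref{eq:tau}. If $m\ge1$, then, for a real constant $\kappa_i'$,
\begin{equation} \label{eq:main1}
\nu_{(\bx+n\be_i,j)}\sim\gamma_i(\bx,j)\frac{\Psi_i(w_n)}{\sqrt{w_n}}\exp\Bigl\{\frac{m\,w_n^2}{2\log\lambda}+\kappa_i'w_n-s_in\Bigr\},\qquad w_ne^{w_n}=\frac{n\log\lambda}{m}.
\end{equation}
Note that $w_n\sim\log n$. In both formulas $\gamma_i(\bx,j)>0$, and $\Psi_i$ is a strictly positive real-analytic function with period $\log\lambda$.

We also show that these forms really occur. The spiral condition holds on the stable side of the part of the stability boundary where the mean drifts spiral, sufficiently near that boundary. For reflecting random walks ($s_0=1$) in which all permitted jumps have positive probability, these models lie in a connected open set on which $\kappa$ takes every real value and the $\Psi_i$ are nonconstant almost everywhere. The cases $m=1,2,3$ also occur for walks with positive jump probabilities.

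Several ingredients have precedents. The spiral case of the stability problem is due to Malyshev and Menshikov; see \cite{FMM}. Liang and Hasenbein \cite{LH} found spiral optimal paths in the large deviations variational problem for reflected Brownian motion in the octant, which concerns the exponential rate only. For polling models, model-dependent power corrections were studied by Choudhury and Whitt \cite{CW} and Duffield \cite{Duffield}, and spiral paths by Foley and McDonald \cite{FM}. Functional equations involving iteration are a known source of periodic and $\log^2n$ terms, and our coefficient extraction follows Odlyzko \cite{Odlyzko} and de Bruijn \cite{deBruijn}. A general 3d-QBD process has no branching structure that would supply such an equation. We derive one near the dominant singularity from compensation equations of the kind used in \cite{Ozawa22,Ozawa25}.

The paper is organized as follows. Section \ref{sec:prelim} gives spectral properties of the induced matrices and bounds on the stationary distribution. In Section \ref{sec:gf}, we derive the functional equation. In Section \ref{sec:asym}, we solve it and obtain \eqref{eq:main0} and \eqref{eq:main1}, see Theorems \ref{th:m0} and \ref{th:m1}. Section \ref{sec:occur} shows where the spiral condition holds and that the oscillation is present, see Theorems \ref{th:heavy} and \ref{th:rrw}. Section \ref{sec:conclusion} is a remark on what remains open. Assumptions \ref{as:irr} and \ref{as:spiral} are in force from Section \ref{sec:twist} through Section \ref{sec:asym}.

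\medskip
\textit{Notation.} For a positive function $v$ on a countable set, $\ell^\infty(v)$ is the space of complex functions $f$ with finite norm $\sup|f|/v$. We write $\spr$ for the spectral radius on such a space, $\nu f$ for the sum of $f$ against a measure $\nu$, and $\ii$ for the imaginary unit. The letter $C$ denotes finite constants that may change from line to line. We use the analytic perturbation theory of isolated simple eigenvalues as in \cite{Kato}.

\section{Preliminaries} \label{sec:prelim}

\subsection{Nonnegative matrices on weighted spaces}

Let $B$ be a nonnegative matrix that has finitely many nonzero entries in each row and column and is bounded on $\ell^\infty(v)$. We say that $B$ is \textit{$v$-contracting at infinity} if $B^Nv\le cv$ outside a finite set for some $N\ge1$ and $c<1$. This property is stable under small perturbations in norm. It implies that the essential spectral radius is less than $1$, because $B^N$ is an operator of finite rank plus one of norm at most $c$. The same is then true of any complex matrix dominated by $B$ in modulus.

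\begin{lemma} \label{le:qc}
Let $B$ be $v$-contracting at infinity.
\begin{itemize}
\item[(a)] If $\sum_nB^n$ is entry-wise finite, then $\spr(B)<1$.
\item[(b)] If $B$ is irreducible and $\cp(B)=1$, then $\spr(B)=1$, and $1$ is an isolated, algebraically simple eigenvalue. It has a positive right eigenvector $r\in\ell^\infty(v)$ and a positive left eigenvector $\ell$ with $\ell v<\infty$.
\item[(c)] If $\spr(B)=1$ and $1$ is an algebraically simple eigenvalue, then for every nonnegative $B'$ close to $B$, the eigenvalue of $B'$ near $1$ is $\cp(B')^{-1}$.
\end{itemize}
\end{lemma}
\begin{proof}
(a) We have $B^Nv\le cv+C1_D$ for a finite set $D$. Hence
\[
(1-c)\sum_{k\ge0}B^{kN}v\le v+C\sum_{k\ge0}B^{kN}1_D.
\]
The last sum is finite on $D$. Decomposing at the first entrance to $D$ and using $B^Nv\le v$ off $D$, we see that it is at most $Cv$ everywhere. So $V=\sum_kB^{kN}v$ satisfies $v\le V\le Cv$ and $B^NV=V-v\le(1-1/C)V$.

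(b) Part (a), applied to $tB$ with $t<1$, gives $\spr(B)\le1$, and $\spr(B)\ge\cp(B)^{-1}$ always holds. On the subspace of functions with $f/v\to0$, $B$ is an irreducible positive operator, and on the quotient its spectral radius is less than $1$. Thus $1$ is a pole of the resolvent. For an irreducible positive operator, a pole at the spectral radius is simple and has a strictly positive projection of rank one \cite[Section V.5]{Schaefer}.

(c) The number $\spr(B')$ is in the spectrum by positivity, and it tends to $1$ as $B'\to B$. Hence it is the perturbed eigenvalue. By (a), the potential matrix of $B'/\spr(B')$ is not finite, so $\cp(B')^{-1}=\spr(B')$.
\end{proof}

\begin{lemma} \label{le:weights}
Let $\alpha\ne\{1,2,3\}$, $\btheta\in\mathbb{R}^3$ and $d_k>0$ for $k\notin\alpha$. Suppose that $\chi(\btheta-d_k\be_k)<1$ for all $k\notin\alpha$, and that $\chi^\beta(\btheta)<1$ whenever $\alpha\subsetneq\beta\subsetneq\{1,2,3\}$. Put
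\[
v_k(\bx)=e^{\langle\btheta,\bx\rangle-d_kx_k},\qquad v^\alpha=\sum_{k\notin\alpha}v_k.
\]
Then $A_*^\alpha(\btheta)$ is contracting at infinity for the restriction of $v^\alpha$ to $\bx_\alpha=\bzero$.
\end{lemma}
\begin{proof}
We use downward induction on $\alpha$. By the induction hypothesis and Lemma \ref{le:qc}(a), we can choose $N$ such that $(P^\beta)^Nv^\beta\le v^\beta/4$ for all the sets $\beta$ above, and $(P^{\{1,2,3\}})^Nv_k\le v_k/4$ for $k\notin\alpha$. Let $|\bx_{\alpha^c}|$ be large. If $x_k>N$ for all $k\notin\alpha$, then $(P^\alpha)^Nv^\alpha\le v^\alpha/4$ at $\bx$. Otherwise there are distinct $k,l\notin\alpha$ with $x_l\le N$ and $x_k$ large. With $\beta=\alpha\cup\{k\}$ we then have, at $\bx$,
\[
(P^\alpha)^Nv^\alpha=(P^\beta)^N(v^\beta+v_k)\le\tfrac14v^\beta+Ce^{-d_kx_k}v_l\le\tfrac12v^\alpha. \qedhere
\]
\end{proof}

\begin{lemma} \label{le:eigen}
Let $|\alpha|\in\{1,2\}$ and let $P^\alpha$ be irreducible. Suppose that $\chi^\alpha(\btheta)=1$ and that $A_*^\alpha(\btheta)$ is $v$-contracting at infinity. Then $\chi^\alpha$ is analytic near $\btheta$, and the Hessian of $\log\chi^\alpha$ at $\btheta$ is positive definite. Moreover, $I-A_*^\alpha(\btheta+\ii\bxi)$ is invertible on $\ell^\infty(v)$ for $\bxi\in\mathbb{R}^\alpha\setminus2\pi\mathbb{Z}^\alpha$.
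\end{lemma}
\begin{proof}
Analyticity follows from Lemma \ref{le:qc}(b),(c). The Doob transform of $P^\alpha$ by $e^{\langle\btheta,\bx_\alpha\rangle}r$ is a Markov additive process with a positive recurrent background chain. Let $N$ and $\boldsymbol{D}$ be the duration and the displacement of a cycle between two visits to a fixed background state. They have exponential moments, by Lemma \ref{le:qc}(a) applied to the matrix killed at that state. For small real $\boldsymbol{u}$,
\[
\mathbb{E}\bigl[e^{\langle\boldsymbol{u},\boldsymbol{D}\rangle}\chi^\alpha(\btheta+\boldsymbol{u})^{-N}\bigr]=1.
\]
Differentiation shows that the mean drift is $\bmu=\nabla\chi^\alpha(\btheta)$, and that the Hessian is the covariance matrix of $\boldsymbol{D}-N\bmu$ divided by $\mathbb{E}N$. Suppose that $\langle\boldsymbol{u},\boldsymbol{D}-N\bmu\rangle=0$ almost surely. A closed path of $P^\alpha$ gives $\langle\boldsymbol{u},\bmu\rangle=0$, and paths from a state to its translates then give $\boldsymbol{u}=\bzero$.

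For the last claim it suffices to prove injectivity, since the essential spectral radius is less than $1$. Let $A^\alpha_*(\btheta+\ii\bxi)f=f\ne0$. Then $|f|\le A_*^\alpha(\btheta)|f|$, and multiplication by $\ell$ shows that equality holds. So $|f|>0$, and $e^{\ii\langle\bxi,\bx_\alpha\rangle}f/|f|$ is unchanged by every transition of $P^\alpha$. It is therefore constant, which forces $\bxi\in2\pi\mathbb{Z}^\alpha$.
\end{proof}

\subsection{Change of measure} \label{sec:twist}

Define nonnegative matrices and a measure by
\[
T^\alpha_{\bx,\bx'}=e^{\langle\bs,\bx'-\bx\rangle}P^\alpha_{\bx,\bx'},\qquad T=T^\emptyset,\qquad \tnu_{(\bx,j)}=e^{\langle\bs,\bx\rangle}\nu_{(\bx,j)},
\]
so that $\tnu T=\tnu$. Define $K_i(z_1,z_2)$ and $L_i(z)$ on the background spaces by
\begin{align*}
T^{\{i,i+1\}}[e^{-z_1x_i-z_2x_{i+1}}f]&=e^{-z_1x_i-z_2x_{i+1}}K_i(z_1,z_2)f,\\
T^{\{i\}}[e^{-zx_i}f]&=e^{-zx_i}L_i(z)f.
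\end{align*}
They are diagonally conjugate to $A_*^{\{i,i+1\}}(s_i-z_1,s_{i+1}-z_2)$ and $A_*^{\{i\}}(s_i-z)$. Fix $d_k>0$ and $\eta>0$ such that both $d_k$ and $d_k+\eta$ satisfy (S1). If $\chi(\bs)<1$, we take them so small that $d_k+\eta<s_k$.

We let $K_i$ act on $\ell^\infty(e^{-d_{i-1}x_{i-1}})$. By Lemma \ref{le:weights}, $K_i(0,0)$ is contracting at infinity, so Lemma \ref{le:eigen} applies. The convex function $t\mapsto\log\chi_i(ts_i,ts_{i+1})$ is nonpositive at $0$, zero at $1$ and strictly convex near $1$. It is therefore negative on $(0,1)$ and has a positive derivative at $1$. This gives $\lambda_i>s_i/s_{i+1}$, and \eqref{eq:lambda} follows.

Near $z=0$, the equation $\chi_i(s_i-\phi_i(z),s_{i+1}-z)=1$ defines a holomorphic function $\phi_i$. Differentiating twice and using Lemma \ref{le:eigen} and (S2), we obtain
\begin{equation} \label{eq:phi}
\phi_i(0)=0,\qquad \phi_i'(0)=\lambda_i,\qquad \phi_i''(0)<0.
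\end{equation}
Let $r_{i,z}$ be a right eigenvector of $K_i(\phi_i(z),z)$ for the eigenvalue $1$, holomorphic in $z$ and positive at $z=0$. Put
\begin{equation} \label{eq:U}
U_{i,z}(\bx,j)=e^{-\phi_i(z)x_i-zx_{i+1}}\,r_{i,z}(x_{i-1},j),\qquad\mbox{so that}\quad T^{\{i,i+1\}}U_{i,z}=U_{i,z}.
\end{equation}

When working at axis $i$, we write $(y_1,y_2)=(x_{i-1},x_{i+1})$, $d'=d_{i-1}$ and $d''=d_{i+1}$. For small $\delta>0$, we use the weights
\begin{align*}
&v^+=e^{\delta y_1-(d''+\eta)y_2}+e^{-d'y_1-\delta y_2},\qquad v^-=e^{-\delta y_1-d''y_2}+e^{-d'y_1-\delta y_2},\\
&v^0=e^{-d'y_1-(d''+\eta)y_2}.
\end{align*}
Since $\chi_{i-1}(s_{i-1}+\delta,s_i)<1$ and $\chi_i(s_i,s_{i+1}-\delta)<1$, Lemma \ref{le:weights} with $\btheta=\bs+\delta\be_{i-1}-\delta\be_{i+1}$ shows that $L_i(0)$ is $v^+$-contracting at infinity. We let $L_i$ act on $\ell^\infty(v^+)$. If $m_i=0$, then $\spr(L_i(0))<1$. If $m_i=1$, then Lemma \ref{le:eigen} applies, and the convexity argument above gives $\rho_i'(s_i)>0$. In both cases $\rho_i(ts_i)<1$ for $0<t<1$.

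\subsection{Asymptotic decay rates}

\begin{proposition} \label{pr:upper}
For every $k$ and every $\varepsilon>0$,
\begin{equation} \label{eq:upper}
\tnu\bigl[\exp\{-d_kx_k-\varepsilon(x_{k+1}+x_{k+2})\}\bigr]<\infty.
\end{equation}
If $\chi(\bs)<1$, positive recurrence of $P$ follows from the other assumptions.
\end{proposition}
\begin{proof}
Take $t<1$ close to $1$. Apply Lemma \ref{le:weights} with $\alpha=\emptyset$, $\btheta=t\bs$ and $d_k-(1-t)s_k$ in place of $d_k$. For $v=v^\emptyset$ we obtain $P^{nN}v\le c^nv+C$ for all $n$. Hence $\nu[v\wedge M]\le\nu[(c^nv+C)\wedge M]$. Letting $n\to\infty$ and then $M\to\infty$ gives $\nu v\le C$, and \eqref{eq:upper} follows. If $\chi(\bs)<1$, then $v\ge1$ by our choice of $d_k$, and Foster's criterion applies.
\end{proof}

For every $P^\alpha$, two states whose levels are at distance at most one are joined by a path of bounded length. This follows by downward induction on $\alpha$. If some $x_k$ with $k\notin\alpha$ is large, we use a path of $P^{\alpha\cup\{k\}}$, and the remaining pairs are finite in number up to translation. We refer to this fact as local communication.

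\begin{lemma} \label{le:lln}
Let $B$ be $T$ or $T^{\{i+1\}}$. If $n\to\infty$ and $n'/n\to\lambda_i$, then
\[
\sup_k\,[B^k]_{(n\be_i,j),(n'\be_{i+1},j')}\ge e^{-o(n)}.
\]
\end{lemma}
\begin{proof}
Fix $\varepsilon>0$. By local communication we can shift the starting point by $\lfloor\varepsilon n\rfloor(\be_i+\be_{i+1})$ along a path of weight at least $e^{-C\varepsilon n}$. From there, run the Doob transform of $T^{\{i,i+1\}}$ by $r_{i,0}$ for $\lfloor n/|\partial_1\chi_i|\rfloor$ steps. Its drift is $\nabla\chi_i(s_i,s_{i+1})$ and its background chain is positive recurrent. So, for large $n$, with probability at least $1/2$ it stays within $\varepsilon n/2$ of its fluid path and ends with a background state in a fixed finite set. Such paths remain in $\{x_i,x_{i+1}>0\}$, where $B=T^{\{i,i+1\}}$, and their weights are comparable to their probabilities. One of their endpoints therefore receives weight at least $1/(Cn^2)$. It is within distance $C\varepsilon n$ of $n'\be_{i+1}$, and local communication completes the proof.
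\end{proof}

\begin{proposition} \label{pr:rate}
For all $i$ and $j$, $\lim_{n\to\infty}n^{-1}\log\tnu_{(n\be_i,j)}=0$.
\end{proposition}
\begin{proof}
The upper limit is at most $0$ by \eqref{eq:upper}. Let $l_i$ be the lower limit. It is finite and independent of $j$ by local communication. Since $\tnu=\tnu T^k$, Lemma \ref{le:lln} gives $l_{i+1}\ge l_i/\lambda_i$. Hence $l_i\ge l_i/\lambda$, and $\lambda>1$ implies $l_i\ge0$.
\end{proof}

\section{Generating functions} \label{sec:gf}

\subsection{Potential matrices at an axis}

Fix $i$. For $z$ near $0$, define the incoming and the outgoing mode, as functions of $(y_1,y_2,j)$, by
\[
e^{-zx_i}u_z^{\rm in}=U_{i-1,z},\qquad e^{-zx_i}u_z^{\rm out}=U_{i,\phi_i^{-1}(z)}.
\]
Thus $u^{\rm in}_z=e^{-\phi_{i-1}(z)y_1}r_{i-1,z}(y_2,j)$. The next lemma says that a potential of $L_i(z)$ is a multiple of the incoming mode plus an exponentially decaying term.

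\begin{lemma} \label{le:mode}
Let $\xi\in[-\pi,\pi]$. For sufficiently small $\delta$ and all $z$ sufficiently close to $\ii\xi$, the following holds. If $h\in\ell^\infty(v^+)$ and $\varphi=(I-L_i(z))h\in\ell^\infty(v^0)$, then
\begin{equation} \label{eq:mode}
h=c\,u_z^{\rm in}+h^-,\qquad c\in\mathbb{C},\quad h^-\in\ell^\infty(v^-),
\end{equation}
where the first term is absent if $\xi\ne0$. The pair $(c,h^-)$ is linear in $h$, and it is holomorphic in $z$ whenever $h$ and $\varphi$ are.
\end{lemma}
\begin{proof}
Let $W=\{(d''+\eta)y_2<d'y_1\}$ and $h'=h1_W$, extended by zero to $y_1\in\mathbb{Z}$. On $W$ we have $v^+\le2e^{\delta y_1-(d''+\eta)y_2}$. Take $3\delta\le\eta d'/(d''+\eta)$. Then, outside $W$ and within a bounded distance of the line $(d''+\eta)y_2=d'y_1$,
\[
e^{\delta y_1-(d''+\eta)y_2}\le Ce^{-2\delta y_1-d''y_2}.
\]
In particular $h-h'\in\ell^\infty(v^-)$.

Let $L'(z)$ be the matrix obtained from $L_i(z)$ by removing the boundary $y_1=0$, and put $g=(I-L'(z))h'$. Away from that line, $g$ equals $\varphi$ in $W$ and vanishes outside $W$. Hence $g=0$ for $y_1<0$, and $|g|\le Ce^{-2\delta y_1-d''y_2}$. The series
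\[
\hat h(\zeta)=\sum_{y_1}e^{\zeta y_1}h'(y_1,\cdot),\qquad \hat g(\zeta)=\sum_{y_1}e^{\zeta y_1}g(y_1,\cdot)
\]
converge in $\ell^\infty(e^{-d''y_2})$ for $\Re\zeta<-\delta$ and $\Re\zeta<2\delta$, respectively. They satisfy $(I-K_{i-1}(\zeta,z))\hat h=\hat g$.

By Lemma \ref{le:eigen} and compactness, we can choose $\delta$, and then the neighbourhood of $\ii\xi$, so that $(I-K_{i-1}(\zeta,z))^{-1}$ behaves as follows in the rectangle $|\Re\zeta|\le2\delta$, $|\Im\zeta|\le\pi$. If $\xi\ne0$, it has no singularity. If $\xi=0$, its only singularity is at $\zeta=\phi_{i-1}(z)$, with $|\phi_{i-1}(z)|<\delta/2$. By (S2) this is a simple pole, and the range of the residue is spanned by $r_{i-1,z}$. In the inversion formula
\[
h'(y_1,\cdot)=\frac1{2\pi\ii}\int_{-2\delta-\ii\pi}^{-2\delta+\ii\pi}e^{-\zeta y_1}(I-K_{i-1}(\zeta,z))^{-1}\hat g(\zeta)\,d\zeta,
\]
move the contour to $\Re\zeta=\delta$. The horizontal sides cancel by periodicity. The residue is a multiple of $u_z^{\rm in}$, and the new integral is $O(e^{-\delta y_1-d''y_2})$. All these operations are linear, and the bounds are locally uniform in $z$.
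\end{proof}

Let $\varphi\in\ell^\infty(v^0)$, possibly depending holomorphically on $z$ near $0$. Then
\[
h_\varphi(z)=z^{m_i}(I-L_i(z))^{-1}\varphi
\]
is holomorphic at $0$. If $m_i=1$, and $r,\ell$ are the eigenvectors of $L_i(0)$ with $\ell r=1$, then
\begin{equation} \label{eq:residue}
h_\varphi(0)=\frac{\ell\varphi}{\rho_i'(s_i)}\,r.
\end{equation}
We denote by $c_{i,\varphi}(z)$ the coefficient $c$ of $h_\varphi(z)$ in \eqref{eq:mode}.

Two choices of $\varphi$ play a special role. One is the indicator $\varphi_0$ of the background state $(0,0,1)$. The other is $\varphi^{\rm out}=(L_i(z)-I)u_z^{\rm out}$. By \eqref{eq:U}, $\varphi^{\rm out}$ vanishes for $y_2\ge1$. It is $O(e^{-d'y_1})$, so it belongs to $\ell^\infty(v^0)$.

\begin{lemma} \label{le:positive}
We have $c_{i,\varphi}(0)>0$ if $\varphi\ge0$ is nonzero, and also if $\varphi=\varphi^{\rm out}$. If $m_i=0$, the latter value is
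\begin{equation} \label{eq:tau}
\tau_i=\lim_{n\to\infty}\lim_{k\to\infty}\frac{[L_i(0)^ku_0^{\rm out}](n,0,j)}{r_{i-1,0}(0,j)}.
\end{equation}
\end{lemma}
\begin{proof}
Write $L=L_i(0)$ and $u=u_0^{\rm out}$. A nonzero $h\ge0$ with $Lh\le h$ is positive, and it is superharmonic for $T^{\{i\}}$. By Lemma \ref{le:lln} for face $i-1$, $h(n,0,j)\ge e^{-o(n)}$. So if $h(n,0,j)=c\,r_{i-1,0}(0,j)+O(e^{-\delta n})$, then $c>0$. This applies to $h_\varphi(0)$ for nonzero $\varphi\ge0$, and to $r$ when $m_i=1$.

Now let $\varphi=\varphi^{\rm out}$, evaluated at $z=0$. Then $L^ku=u+\sum_{l<k}L^l\varphi$. Note that $u\notin\ell^\infty(v^+)$, because $u$ does not depend on $y_2$. If $m_i=0$, then $L^ku$ converges to $u+h_\varphi(0)$, which is nonnegative, harmonic and nonzero. Since $u(n,0,j)=O(e^{-d'n})$, the first paragraph gives positivity and \eqref{eq:tau}.

If $m_i=1$, it suffices by \eqref{eq:residue} to show that $\ell\varphi>0$. For $0<t<1$,
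\[
0\le(1-t)\sum_kt^kL^ku=u+t(I-tL)^{-1}\varphi.
\]
Letting $t\uparrow1$ gives $\ell\varphi\ge0$. If $\ell\varphi=0$, the right-hand side converges to a nonnegative harmonic function in $u+\ell^\infty(v^+)$. Since $L$ is irreducible and recurrent, this function is a multiple of $r$. That contradicts $u\notin\ell^\infty(v^+)$.
\end{proof}

The product $\tau_1\tau_2\tau_3$ does not depend on the normalization of the vectors $r_{i,0}$.

\subsection{Compensation equations}

Call a function \textit{admissible} if, on $\mathbb{Z}_+^3\times S_0$, it is bounded by a constant multiple of the sum of the three functions in \eqref{eq:upper} for some $\varepsilon>0$. If $f$ is admissible and defined on the state space of $T^\alpha$, then $\tnu Tf=\tnu f$. This gives the compensation equation
\begin{equation} \label{eq:comp}
\tnu(I-T^\alpha)f=\tnu(T-T^\alpha)f.
\end{equation}
For $\alpha=\{i\}$, the sum on the right involves only states with $x_i=0$.

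For $\varphi\in\ell^\infty(v^0)$ and $\Re z>0$, define
\[
F_{i,\varphi}(z)=\tnu[e^{-zx_i}\varphi],\qquad F_i(z)=F_{i,\varphi_0}(z)=\sum_{n\ge0}\tnu_{(n\be_i,1)}e^{-nz}.
\]
These series converge by \eqref{eq:upper}. For small real $z>0$, the functions $U_{i,z}$ are admissible, and we define the flux into axis $i$ by
\[
J_i(z)=\tnu(T-T^{\{i\}})U_{i-1,z}.
\]
We write $f\equiv g$ if $f-g$ agrees, for small real $z>0$, with a function holomorphic at $0$.

\begin{proposition} \label{pr:axis}
For fixed $\varphi\in\ell^\infty(v^0)$, the function $F_{i,\varphi}$ extends holomorphically to every point of $\ii\mathbb{R}\setminus2\pi\ii\mathbb{Z}$. Moreover,
\begin{equation} \label{eq:FJ}
z^{m_i}F_{i,\varphi}\equiv c_{i,\varphi}J_i,\qquad F_{i,\varphi}\equiv\frac{c_{i,\varphi}}{c_{i,\varphi_0}}F_i,
\end{equation}
and here $\varphi$ may depend holomorphically on $z$.
\end{proposition}
\begin{proof}
Let $z$ be close to $\ii\xi$, where $0<|\xi|\le\pi$. Then $I-L_i(z)$ is invertible, by domination if $m_i=0$ and by Lemma \ref{le:eigen} if $m_i=1$. By Lemma \ref{le:mode}, $h=(I-L_i(z))^{-1}\varphi$ is holomorphic with values in $\ell^\infty(v^-)$. For $\Re z>0$ the function $e^{-zx_i}h$ is admissible, and \eqref{eq:comp} gives
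\[
F_{i,\varphi}(z)=\tnu(T-T^{\{i\}})[e^{-zx_i}h].
\]
The function summed on the right is supported on $x_i=0$ and is $O(e^{-\delta(y_1+y_2)})$. By \eqref{eq:upper} with $k=i$, the sum is holomorphic in a full neighbourhood of $\ii\xi$.

For small $z>0$, apply the same argument to $e^{-zx_i}h_\varphi=c_{i,\varphi}U_{i-1,z}+e^{-zx_i}h^-$. It yields
\[
z^{m_i}F_{i,\varphi}=c_{i,\varphi}J_i+b_\varphi,\qquad b_\varphi=\tnu(T-T^{\{i\}})[e^{-zx_i}h^-],
\]
with $b_\varphi$ holomorphic at $0$. Eliminating $J_i$, we get
\[
F_{i,\varphi}-\frac{c_{i,\varphi}}{c_{i,\varphi_0}}F_i=z^{-m_i}\Bigl(b_\varphi-\frac{c_{i,\varphi}}{c_{i,\varphi_0}}b_{\varphi_0}\Bigr).
\]
If $m_i=1$, then by \eqref{eq:residue} the pair $(c_{i,\varphi}(0),b_\varphi(0))$ is $\ell\varphi$ times a pair that does not depend on $\varphi$. So the bracket vanishes at $0$.
\end{proof}

\begin{proposition} \label{pr:functional}
Let $\phi=\phi_i\circ\phi_{i+1}\circ\phi_{i+2}$. There are functions $a$ and $b$, holomorphic at $0$, such that for small $z>0$,
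\begin{equation} \label{eq:functional}
z^mF_i(z)=a(z)F_i(\phi(z))+b(z).
\end{equation}
We have $\phi(0)=0$, $\phi'(0)=\lambda$, $\phi''(0)<0$ and $a(0)>0$. If $m=0$, then $a(0)=\tau_1\tau_2\tau_3$.
\end{proposition}
\begin{proof}
By \eqref{eq:U} and \eqref{eq:comp}, $\tnu(T-T^{\{i,i+1\}})U_{i,z}=0$. On every row except those with $x_i=x_{i+1}=0$,
\[
T-T^{\{i,i+1\}}=(T-T^{\{i\}})+(T-T^{\{i+1\}}).
\]
On and next to the exceptional states we have $U_{i,z}=O(e^{-d_{i-1}x_{i-1}})$. By \eqref{eq:upper} with $k=i$, their contribution is holomorphic at $0$. Using \eqref{eq:comp} again, we obtain
\[
J_{i+1}(z)\equiv-\tnu(T-T^{\{i\}})U_{i,z}=\tnu(T^{\{i\}}-I)U_{i,z}=F_{i,\varphi^{\rm out}}(\phi_i(z)).
\]
Together with \eqref{eq:FJ}, this gives
\[
z^{m_{i+1}}F_{i+1}(z)\equiv c_{i+1,\varphi_0}(z)\,\frac{c_{i,\varphi^{\rm out}}(\phi_i(z))}{c_{i,\varphi_0}(\phi_i(z))}\,F_i(\phi_i(z)).
\]
Compose these three relations, noting that $\phi_i(z)/z$ is holomorphic and positive at $0$. This gives \eqref{eq:functional}. The remaining claims follow from \eqref{eq:phi} and Lemma \ref{le:positive}.
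\end{proof}

\section{Asymptotics of the stationary distribution} \label{sec:asym}

\subsection{Solving the functional equation}

Fix $i$ and put $\tau=a(0)$. By Koenigs' theorem \cite[Section 8]{Milnor}, there is a function $k(u)=u-\beta u^2+\cdots$, holomorphic at $0$ and real on the real line, with $\phi(k(u))=k(\lambda u)$. Comparing coefficients gives
\begin{equation} \label{eq:beta}
\beta=-\frac{\phi''(0)}{2\lambda(\lambda-1)}>0.
\end{equation}
Put
\[
a_1(u)=\frac{a(k(u))\,u^m}{\tau\,k(u)^m},\qquad R(u)=\prod_{l\ge1}a_1(\lambda^{-l}u),\qquad G(u)=R(u)F_i(k(u)).
\]
Since $a_1(0)=1$, the product is holomorphic at $0$, with $R(0)=1$ and $R(\lambda u)=a_1(u)R(u)$. Equation \eqref{eq:functional} becomes
\begin{equation} \label{eq:G}
u^mG(u)=\tau G(\lambda u)+g(u),
\end{equation}
where $g(u)=\sum_ng_nu^n$ is holomorphic at $0$.

A particular solution of \eqref{eq:G} is given by the convergent series $H(u)=\sum_nH_nu^n$ with
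\[
H_n=\frac{g_n}{1-\tau\lambda^n}\quad(m=0),\qquad H_n=\frac{H_{n-m}-g_n}{\tau\lambda^n}\quad(m\ge1),
\]
where $H_n=0$ for $n<0$. There is one exception. If $m=0$ and $\tau\lambda^n=1$ for some $n\ge0$, the corresponding term is replaced by $-g_nu^n\log u/\log\lambda$. We call it the logarithmic term. The homogeneous equation is solved by
\[
E(u)=u^{-\sigma}e^{\mu\log^2u},\qquad \mu=\frac{m}{2\log\lambda},\qquad \sigma=\frac{\log\tau}{\log\lambda}+\frac m2.
\]
Hence, for small $u>0$,
\begin{equation} \label{eq:solution}
G(u)=E(u)\,Q(\log u)+H(u),
\end{equation}
where $Q$ has period $\log\lambda$.

By \eqref{eq:beta}, $\Re k(u)>0$ for all small $u\ne0$ with $\Re u\ge0$. So $G$ is holomorphic near a closed half-annulus that covers more than one period. By periodicity, $Q$ is holomorphic and bounded on a neighbourhood of a strip $|\Im t|\le\vartheta$ with $\pi/2<\vartheta<\pi$. Formula \eqref{eq:solution} thus continues $G$ to small $u$ with $|\arg u|\le\vartheta$.

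Let $G_s$ be $E(u)Q(\log u)$ plus the logarithmic term, if there is one. By Proposition \ref{pr:rate} and Pringsheim's theorem, $F_i$ is singular at $0$. Therefore
\begin{equation} \label{eq:singular}
\mbox{$G_s$ does not extend holomorphically to $u=0$.}
\end{equation}

Now fix a nonzero $\varphi\ge0$ in $\ell^\infty(v^0)$ and write $F_{i,\varphi}(z)=\sum_nf_ne^{-nz}$. Let $\mathcal{H}$ be the contour formed by an arc $|u|=\epsilon_n$, $|\arg u|\le\vartheta$, and the segments $\epsilon_n\le|u|\le u_0$, $\arg u=\pm\vartheta$. Here $u_0$ is small and fixed. By Proposition \ref{pr:axis} and \eqref{eq:solution}, the contour in Cauchy's formula for $f_n$ can be moved to $k(\mathcal{H})$, completed by vertical segments in $\Re z<0$. Those segments, and the terms holomorphic at $0$, contribute exponentially small amounts. Thus, for some $\varepsilon>0$,
\begin{equation} \label{eq:hankel}
f_n=\frac{\gamma}{2\pi\ii}\int_{\mathcal{H}}G_s(u)B(u)e^{nk(u)}\,du+O(e^{-\varepsilon n}),\qquad \gamma=\frac{c_{i,\varphi}(0)}{c_{i,\varphi_0}(0)}>0,
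\end{equation}
where $B$ is holomorphic at $0$ and $B(0)=1$.

If $\varphi$ is the indicator of a background state, then $e^{-s_in}f_n$ is a constant multiple of $\nu_{(\bx+n\be_i,j)}$. If $\chi(\bs)<1$, we may also take $\varphi=e^{-s_{i-1}y_1-s_{i+1}y_2}$, and then $e^{-s_in}f_n=\nu(x_i=n)$. So it remains to evaluate \eqref{eq:hankel}.

\subsection{Asymptotic decay functions}

\begin{theorem} \label{th:m0}
Let Assumptions \ref{as:irr} and \ref{as:spiral} hold with $m=0$. For each $i$, there is a strictly positive real-analytic function $\Psi_i$ with period $\log\lambda$ such that \eqref{eq:main0} holds for every $(\bx,j)$ with $x_i=0$, with $\gamma_i(\bx,j)>0$ and $\gamma_i(\bzero,1)=1$. If $\chi(\bs)<1$, the same formula, with another positive constant, holds for the marginal probability $\nu(x_i=n)$.
\end{theorem}
\begin{proof}
Here $\kappa=\sigma-1$. Put $\omega=2\pi/\log\lambda$ and $\sigma_l=\sigma+\ii\omega l$, and expand $Q(t)=\sum_{l\in\mathbb{Z}}Q_le^{-\ii\omega lt}$, so that $Q_l=O(e^{-\vartheta\omega|l|})$. Let $\mathcal{H}_\infty$ be $\mathcal{H}$ with its segments extended to infinity. By Hankel's formula, for $t>0$,
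\begin{equation} \label{eq:Psi}
\psi(t):=\frac1{2\pi\ii}\int_{\mathcal{H}_\infty}G_s(u)e^{tu}\,du=t^\kappa\Psi_i(\log t),\qquad \Psi_i(t)=q_0+\sum_{l\in\mathbb{Z}}\frac{Q_l}{\Gamma(\sigma_l)}e^{\ii\omega lt}.
\end{equation}
The constant $q_0$ is a nonzero multiple of the coefficient of the logarithmic term, and it is zero if there is no such term. Since $\vartheta>\pi/2$, Stirling's formula shows that $\Psi_i$ is real-analytic.

Suppose that $\Psi_i$ vanishes identically. Then $Q_l=0$ for $l\ne0$. If $-\sigma\notin\mathbb{Z}_+$, we also get $Q_0=0$. If $-\sigma\in\mathbb{Z}_+$, we get $q_0=0$, and $G_s=Q_0u^{-\sigma}$. Both cases contradict \eqref{eq:singular}. Hence $\Psi_i$ is not identically zero.

Take $\epsilon_n=1/n$ and expand
\[
B(u)e^{n(k(u)-u)}=\sum_{l\ge0}p_l(n)u^l.
\]
Each $p_l$ is a polynomial of degree at most $l/2$, and $p_{2l}(n)=(-\beta n)^l/l!+O(n^{l-1})$, with $p_0=1$. On $\mathcal{H}$ we have $|e^{nu}|\le Ce^{-cn|u|}$ with $c=|\cos\vartheta|$. If $u_0$ is small, the remainder of the expansion after the terms $l<2M$ is $O(n^M|u|^{2M}e^{cn|u|/2})$. Also $|G_s(u)|\le C|u|^{-\sigma}\log n$ on $\mathcal{H}$. Therefore, for every $M\ge1$,
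\begin{equation} \label{eq:expansion}
\gamma^{-1}f_n=\sum_{l<2M}p_l(n)\psi^{(l)}(n)+O(n^{\kappa-M}\log n).
\end{equation}
Since $\psi^{(l)}(n)=O(n^{\kappa-l})$, the case $M=2$ gives \eqref{eq:main0}. As $f_n\ge0$ and $\log n$ is dense modulo $\log\lambda$, it also gives $\Psi_i\ge0$.

It remains to exclude zeros. Suppose that $\Psi_i(t_0)=0$. This zero has a finite even order $2p\ge2$, so
\[
t^\kappa\Psi_i(t_0+\log t)=c_0(t-1)^{2p}+O(|t-1|^{2p+1}),\qquad c_0>0.
\]
Let $N\to\infty$ through the values $e^{t_0}\lambda^l$, $l\in\mathbb{N}$. Fix $x\in\mathbb{R}$ and put $n=\lfloor N+x\sqrt N\rfloor$. With $D=d/dx$, we have for every $l\ge0$
\[
\psi^{(l)}(n)=c_0N^{\kappa-p-l/2}\bigl(D^lx^{2p}+o(1)\bigr).
\]
Hence \eqref{eq:expansion} with $M=p+1$ gives
\[
\gamma^{-1}N^{p-\kappa}f_n\to c_0\sum_{l=0}^p\frac{(-\beta)^l}{l!}D^{2l}x^{2p}=c_0\,e^{-\beta D^2}x^{2p}.
\]
By \eqref{eq:beta}, the limit is a rescaled Hermite polynomial. It is nonzero, and its mean under the centred normal law of variance $2\beta$ is zero. So it is negative for some $x$, which contradicts $f_n\ge0$.
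\end{proof}

\begin{remark} \label{re:constant}
By \eqref{eq:Psi}, $\Psi_i$ is constant if and only if $Q_l=0$ for all $l\ne0$. If it is not constant, the sequence $e^{s_in}\nu_{(n\be_i,j)}$ is not regularly varying. In that case $\nu_{(n\be_i,j)}$ is not asymptotic to $Cn^{a}(\log n)^{b}e^{-sn}$ for any real constants $C,a,b,s$.
\end{remark}

\begin{theorem} \label{th:m1}
Let Assumptions \ref{as:irr} and \ref{as:spiral} hold with $m\ge1$. For each $i$, there are a real number $\kappa_i'$ and a strictly positive real-analytic function $\Psi_i$ with period $\log\lambda$ such that \eqref{eq:main1} holds for every $(\bx,j)$ with $x_i=0$, with $\gamma_i(\bx,j)>0$. If $\chi(\bs)<1$, the same formula, with another positive constant, holds for $\nu(x_i=n)$.
\end{theorem}
\begin{proof}
As $u\downarrow0$, $E(u)\to\infty$ while $H(u)$ stays bounded. Since $F_i>0$, \eqref{eq:solution} gives $Q\ge0$ on $\mathbb{R}$. If $Q$ had a real zero, $F_i$ would be bounded along a sequence $z\downarrow0$. By monotonicity it would be bounded on $(0,\infty)$, and $Q$ would vanish identically, contrary to \eqref{eq:singular}. So $Q>0$ on $\mathbb{R}$.

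Take $\epsilon=\epsilon_n=e^{-w_n}$, so that $n\epsilon=2\mu w_n\to\infty$ and $n\epsilon^2\to0$. On the arc $u=\epsilon e^{\ii t}$ we have, uniformly,
\[
E(u)B(u)e^{nk(u)}=(1+o(1))\,E(\epsilon)\exp\bigl\{n\epsilon(e^{\ii t}-\ii t)-\ii\sigma t-\mu t^2\bigr\}.
\]
The modulus of the exponential is at most $e^{n\epsilon\cos t}$, and $e^{\ii t}-\ii t=1-t^2/2+O(t^3)$. By Laplace's method, the arc contributes to $\gamma^{-1}f_n$ the amount
\[
(1+o(1))\,Q(-w_n)\frac{\epsilon E(\epsilon)e^{n\epsilon}}{\sqrt{2\pi n\epsilon}}.
\]
On the segments $|E(u)|\le CE(\epsilon)$, so they contribute $O(E(\epsilon)/n)$, which is negligible. This proves \eqref{eq:main1} with $\kappa_i'=\sigma-1+2\mu$ and $\Psi_i(t)=Q(-t)/\sqrt{4\pi\mu}$.
\end{proof}

\section{Processes satisfying the spiral condition} \label{sec:occur}

\subsection{Processes near the stability boundary}

Suppose that the interior mean drift $\nabla\chi(\bzero)$ has three negative components. Then $\chi(\varepsilon\be_{i-1})<1$ for small $\varepsilon>0$. By Lemma \ref{le:weights}, the stochastic matrix $A_*^{\{i,i+1\}}(\bzero)$ is contracting at infinity for the weight $e^{\varepsilon x_{i-1}}$. So it is positive recurrent, $\chi_i(0,0)=1$, and $\nabla\chi_i(0,0)$ is the mean drift along face $i$. We say that the process is of \textit{spiral type} if, in addition, $\partial_1\chi_i(0,0)<0<\partial_2\chi_i(0,0)$ for every $i$. We then put
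\[
\varrho_i=-\frac{\partial_2\chi_i(0,0)}{\partial_1\chi_i(0,0)},\qquad \varrho=\varrho_1\varrho_2\varrho_3.
\]
The fluid paths of such a process are scaled by $\varrho$ in each turn, and $\varrho=1$ is the stability boundary; see \cite{FMM}.

\begin{theorem} \label{th:heavy}
Let $P_*$ be of spiral type with $\varrho=1$, and let every $P_*^\alpha$ be irreducible. Every 3d-QBD process with $\varrho<1$ whose blocks are sufficiently close to those of $P_*$ satisfies Assumptions \ref{as:irr} and \ref{as:spiral}, with $\chi(\bs)<1$ and $m=0$.
\end{theorem}
\begin{proof}
Irreducibility is preserved by small perturbations. By Lemmas \ref{le:qc} and \ref{le:eigen}, near the origin the curve $\chi_i=1$ is a graph $\theta_i=\psi_i(\theta_{i+1})$ with $\psi_i(0)=0$, $\psi_i'(0)=\varrho_i$ and $\psi_i''>0$. It depends analytically on the blocks. The map $\psi_1\circ\psi_2\circ\psi_3$ fixes $0$ with slope $\varrho<1$, and its second derivative near $0$ is bounded below by a positive constant. It therefore has a fixed point $s_1>0$, which tends to $0$ as $P\to P_*$. Put $s_3=\psi_3(s_1)$ and $s_2=\psi_2(s_3)$. Then (S2) holds. Since $\nabla\chi<0$ near the origin, $\chi(\bs)<1$.

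For $P_*$, apply Lemma \ref{le:weights} with $\alpha=\{i\}$, $\btheta=\delta\be_{i-1}-\delta^2\be_{i+1}$, and with $\delta$ and then the $d_k$ small. It shows that the stochastic matrix $A_*^{\{i\}}(0)$ is contracting at infinity for a weight $v$ with $\inf v=0$. If it were recurrent, the positive eigenvector in Lemma \ref{le:qc}(b) would be constant and $O(v)$, which is impossible. So its potential matrix is finite and its spectral radius is less than $1$. This persists under small perturbations of the blocks and of $\theta_i$. Hence $\rho_i(s_i)<1$. Positive recurrence follows from Proposition \ref{pr:upper}.
\end{proof}

\subsection{Reflecting random walks}

Let $s_0=1$. A reflecting random walk is given by its eight jump laws $(A^\alpha_{\bl})_{\bl}$, that is, by a point of a polytope $\mathcal{P}$. The relative interior $\mathcal{P}^\circ$ consists of the walks for which every permitted jump has positive probability. For these walks every $P^\alpha$ is irreducible. Let $\mathcal{R}\subset\mathcal{P}^\circ$ be the set of walks that satisfy the spiral condition with $\chi(\bs)<1$ and $m=0$. They are positive recurrent, so Theorem \ref{th:m0} applies to them. Let $\mathcal{C}\subset\mathcal{P}^\circ$ be the set of walks of spiral type with $\varrho=1$.

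\begin{theorem} \label{th:rrw}
The set $\mathcal{R}$ is open in $\mathcal{P}^\circ$ and has a connected component $\mathcal{R}_0$ with the following properties.
\begin{itemize}
\item[(i)] Every point of $\mathcal{C}$ has a neighbourhood in which all walks with $\varrho<1$ belong to $\mathcal{R}_0$.
\item[(ii)] The exponent $\kappa$ takes every real value on $\mathcal{R}_0$.
\item[(iii)] The functions $\Psi_1,\Psi_2,\Psi_3$ are nonconstant outside a relatively closed subset of $\mathcal{R}_0$ of Lebesgue measure zero.
\end{itemize}
Moreover, for each $m\in\{1,2,3\}$, some walk in $\mathcal{P}^\circ$ satisfies Assumptions \ref{as:irr} and \ref{as:spiral} with $m$ critical axes.
\end{theorem}

The proof starts from a solvable family on the boundary of $\mathcal{P}$. For $0<p<1$ and $-1<q<1$, let $P_{p,q}$ have the following jumps.
\begin{itemize}
\item In the interior: $-(1,1,1)$.
\item On face $i$: $\be_{i+1}$ with probability $p$, and $-\be_i$ with probability $1-p$.
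\item On axis $i$: $(\sgn q)\be_i$ with probability $|q|$, and $\be_{i+1}$ with probability $1-|q|$.
\item At the origin: each $\be_i$ with probability $1/3$.
\end{itemize}
Put $\Lambda=(1-p)/p$. Let $\mathcal{E}$ be the connected set of those $P_{p,q}$ with $p<1/2$ and $q<1/\Lambda$.

\begin{lemma} \label{le:example}
For a walk in $\mathcal{E}$, the construction leading to \eqref{eq:solution} is valid with $s_i=\log\Lambda$, $\chi(\bs)<1$ and $m=0$, and
\begin{equation} \label{eq:kappa_ex}
\kappa=\sigma-1=\frac1{\log\Lambda}\log\frac{1-|q|}{1-|q|\Lambda^{\sgn q}}.
\end{equation}
If $\kappa\notin\mathbb{Z}$, then $Q_l\ne0$ for some $l\ne0$.
\end{lemma}
\begin{proof}
The walk is reducible. In the derivation of \eqref{eq:solution}, irreducibility was used only for Lemma \ref{le:qc}(b) and Lemma \ref{le:eigen} on the faces, and for the positivity of $c_{i,\varphi_0}(0)$ and $\tau_i$. We check these conclusions directly.

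We have $\chi(\bs)=\Lambda^{-3}$ and $\chi_i(\theta_i,\theta_{i+1})=(1-p)e^{-\theta_i}+pe^{\theta_{i+1}}$. So (S2) holds with $\lambda_i=\Lambda$. Moreover, $\chi_i(ts_i,ts_{i+1})<1$ for $0<t<1$, and $pe^{\phi_i(z)}=1-(1-p)e^{-z}$, which gives \eqref{eq:phi}. These are the only consequences of the Hessian statement that were used. The matrix $K_i(z_1,z_2)$ is triangular. For imaginary $z_1,z_2$, its spectrum outside a disc of radius less than $1$ consists at most of the simple eigenvalue $pe^{z_1}+(1-p)e^{-z_2}$. This equals $1$ only if $z_1,z_2\in2\pi\ii\mathbb{Z}$.

The only cycles of $L_i(0)$ are loops, with weights $p$, $1-p$ and $|q|\Lambda^{\sgn q}$. Hence $\rho_i(s_i)<1$. With the normalization $r_{i,0}(0)=1$, we find
\[
c_{i,\varphi_0}(0)=\frac1{1-|q|\Lambda^{\sgn q}},\qquad \tau_i=\frac{(1-|q|)\Lambda}{1-|q|\Lambda^{\sgn q}}.
\]
The state $\be_1$ can be reached from every state. By the proof of Proposition \ref{pr:upper}, there is thus a unique stationary distribution, and it satisfies \eqref{eq:upper}. This proves the first claim.

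By uniqueness, $\nu$ is invariant under cyclic permutations of the coordinates, and it vanishes in the interior. Put $f(\zeta)=\sum_{n\ge1}\nu_{n\be_i}\zeta^n$, which converges for $|\zeta|<\Lambda$. A walk that leaves $n\be_i$ for face $i$ reaches axis $i+1$ at a level with generating function $\zeta M(\zeta)^n$, where $M(\zeta)=(1-p)/(1-p\zeta)$. The balance equations on the axes therefore give
\begin{equation} \label{eq:balance}
(1-|q|\zeta^{\sgn q})f(\zeta)=(1-|q|)\,\zeta f(M(\zeta))+\tfrac13\nu_{\bzero}(\zeta-1).
\end{equation}
The M\"obius map $M$ has the attracting fixed point $1$ and the repelling fixed point $\Lambda$. Its iterates tend to $1$ everywhere except at $\Lambda$. So \eqref{eq:balance} continues $f$ to a single-valued meromorphic function on $\mathbb{C}\setminus\{\Lambda\}$.

Next, $f$ is singular at $\Lambda$. Indeed, the balance equations give $f(\zeta)\ge(1-|q|)\zeta f(M(\zeta))$ for all $\zeta>0$, as an inequality between series with values in $(0,\infty]$, where $M(\zeta)=\infty$ for $\zeta\ge1/p$. The iterates of any $\zeta>\Lambda$ eventually reach $[1/p,\infty]$, so $f(\zeta)=\infty$. Pringsheim's theorem now applies.

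If $Q$ were constant and $\sigma\notin\mathbb{Z}$, then \eqref{eq:solution} would read $G(u)=Q_0u^{-\sigma}+H(u)$ with $H$ holomorphic at $0$. Single-valuedness would force $Q_0=0$, and $f$ would be holomorphic at $\Lambda$. This is a contradiction.
\end{proof}

\begin{lemma} \label{le:analytic}
Every $P_*\in\mathcal{R}\cup\mathcal{E}$ has a convex neighbourhood $\mathcal{N}$ in $\mathcal{P}$ such that $\mathcal{N}\cap\mathcal{P}^\circ\subset\mathcal{R}$. The exponent $\kappa$ and each $Q_l$ with $l\ne0$ are real-analytic functions of the jump probabilities near $P_*$.
\end{lemma}
\begin{proof}
Let the jump probabilities vary in a complex neighbourhood of $P_*$, with each law summing to one. Keep the weighted spaces chosen for $P_*$. On them, all the matrices above are holomorphic in the parameters, and so are the simple eigenvalues $\chi_i$. The Jacobian of the system $\chi_1=\chi_2=\chi_3=1$ with respect to $\bs$ is $(1-\lambda)\prod_i\partial_1\chi_i\ne0$. Hence $\bs$ is holomorphic in the parameters. The strict inequalities in the spiral condition persist. By Lemma \ref{le:qc}(c), the first claim follows.

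For the weight $v\ge1$ in the proof of Proposition \ref{pr:upper}, the matrix $P_*$ is contracting at infinity and power bounded, and it has a unique stationary distribution. So $1$ is an isolated simple eigenvalue, and $\nu$ is holomorphic in the parameters as a functional on $\ell^\infty(v)$. The number $t$ in that weight may be taken as close to $1$ as we wish. Thus, for any fixed $\varepsilon>0$ and in a small enough neighbourhood, $\tnu$ is holomorphic as a functional on the functions that vanish in the interior and are $O(e^{-\varepsilon|\bx|})$.

The functions $\phi$, $a$ and $b$ of Section \ref{sec:gf} were built from resolvents, simple eigenvectors, contour integrals and pairings of $\tnu$ with such functions. They are therefore jointly holomorphic in $z$ near $0$ and in the parameters. The same holds for $k$, $R$ and $g$, by locally uniform convergence, and for $G$ near $[u_0,\lambda u_0]$ with a fixed small $u_0>0$. In particular $\kappa$ is analytic. Finally, multiply \eqref{eq:solution} by $u^{\sigma_l-1}$ and integrate over one period. For $l\ne0$ we get, whether or not there is a logarithmic term,
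\[
Q_l\log\lambda=\int_{u_0}^{\lambda u_0}G(u)u^{\sigma_l-1}\,du+\sum_{n\ge0}\frac{g_nu_0^{n+\sigma_l}}{n+\sigma_l}.
\]
The denominators do not vanish, since $\Im\sigma_l\ne0$ near $P_*$. Hence $Q_l$ is analytic.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:rrw}]
By Lemma \ref{le:analytic}, $\mathcal{R}$ is open. The numbers $\kappa$ and $Q_l$, $l\neq0$, are determined by the walk through \eqref{eq:main0} and \eqref{eq:Psi}, so they are real-analytic functions on all of $\mathcal{R}$. The set $\mathcal{E}$ is connected, the sets $\mathcal{N}\cap\mathcal{P}^\circ$ are convex, and $\mathcal{P}^\circ$ is dense. Hence all the sets $\mathcal{N}\cap\mathcal{P}^\circ$ with $P_*\in\mathcal{E}$ lie in one component $\mathcal{R}_0$.

As $q$ runs over $(-1,1/\Lambda)$, the right-hand side of \eqref{eq:kappa_ex} takes every real value. So the continuous function $\kappa$ is unbounded above and below on $\mathcal{R}_0$, which proves (ii). By Lemmas \ref{le:example} and \ref{le:analytic}, for each axis some $Q_l$ with $l\ne0$ does not vanish identically on $\mathcal{R}_0$. Its zero set is relatively closed and null. Together with Remark \ref{re:constant}, this proves (iii).

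For (i), we first show that $\mathcal{C}$ is a connected smooth hypersurface. Let $\bmu$ and $\bmu^i$ be the mean jumps in the interior and on face $i$. The drift along face $i$ is a positive multiple of
\[
\bmu^i+\frac{\mu^i_{i-1}}{|\mu_{i-1}|}\,\bmu,
\]
which is linear in the law on face $i$. Every small vector with a positive $(i-1)$th component is the mean of a positive law on that face. Consequently, the map sending a walk of spiral type to its interior law and $(\varrho_1,\varrho_2,\varrho_3)$ is a submersion with convex fibres. Its image is the product of $(0,\infty)^3$ and the convex set of positive interior laws with negative mean. The claim about $\mathcal{C}$ follows.

By Theorem \ref{th:heavy}, near each point of $\mathcal{C}$ the side $\varrho<1$ lies in $\mathcal{R}$, and hence in one component of $\mathcal{R}$. Since $\mathcal{C}$ is connected, this component $\mathcal{R}_1$ is the same for all points of $\mathcal{C}$.

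The proof of Theorem \ref{th:heavy} also applies to walks of $\mathcal{P}^\circ$ near $P_{1/2,0}$. Indeed, for $P_{1/2,0}$ the face eigenvalues are simple, $\psi_i''>0$, and the axis matrices have finite potential, by the computations in Lemma \ref{le:example}. So $P_{1/2,0}$ has a convex neighbourhood in which all walks of $\mathcal{P}^\circ$ are of spiral type, and those with $\varrho<1$ belong to $\mathcal{R}$. In it, choose a walk of $\mathcal{R}_0$ close to some $P_{p,0}$ with $p<1/2$, and a walk of $\mathcal{P}^\circ$ close to some $P_{p,0}$ with $p>1/2$. They have $\varrho<1$ and $\varrho>1$, respectively. The segment from the first to the second stays in $\mathcal{R}_0$ until it first meets $\mathcal{C}$. Hence $\mathcal{R}_1=\mathcal{R}_0$, which proves (i).

Finally, take a walk in $\mathcal{R}$ and mix its law on axis $i$ with the jump $\be_i$, giving the latter weight $t$. This does not affect $\chi$, the functions $\chi_k$, or $\rho_k$ for $k\ne i$. It changes $L_i(0)$ only in the row of the origin. The total weight of the first-return paths to the origin becomes $(1-t)c+te^{s_i}$, where $c<1$ is its original value. For some $t\in(0,1)$ this equals $1$, and then $\rho_i(s_i)=1$. We can do this on any chosen set of axes. The resulting walk is positive recurrent by Proposition \ref{pr:upper}.
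\end{proof}

\section{Concluding remark} \label{sec:conclusion}

Formulas \eqref{eq:main0} and \eqref{eq:main1} have a simple interpretation. A spiral needs about $\log n/\log\lambda$ turns to reach distance $n$. Each turn multiplies its weight by $\tau_1\tau_2\tau_3$, which produces the power $n^\kappa$. The number of turns is an integer, which produces $\Psi_i$. At a critical axis the path can also slide outward at no exponential cost, and the accumulated freedom produces the $\log^2n$ term.

We have treated the coordinate directions under the spiral condition only. Other directions, and processes whose most likely paths cross the interior or run directly along an axis, are not covered. By Theorem \ref{th:rrw}, any complete classification in three dimensions must allow arbitrary real exponents, periodic factors and corrections that grow faster than every power of $n$, even when there are no phases.

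\end{document}
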